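# Fast Rates for Support Vector Machines from a Gaussian Integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the learning rates of Scovel and Steinwart for support vector machines with hinge loss (L1-SVMs), both for general kernels and for Gaussian kernels of varying width. The estimation error is controlled by one expectation, which a half-plane argument bounds by a Gaussian integral. This integral is a determinant, and Markov's inequality then gives an oracle inequality. Talagrand's inequality, chaining, peeling, local Rademacher averages and the shrinking technique are not needed. Three boundary cases of the original statements are false, as we show by examples. All other cases are proved, with slightly better bounds.

## 1 Introduction

Scovel and Steinwart [12] showed that L1-SVMs can learn faster than $n^{-1/2}$. They proved one rate for general kernels [12, Thm. 2.4] and, as their main result, one for Gaussian kernels [12, Thm. 2.16], which was later published in [17]. The purpose of this work is to derive both from one elementary inequality.

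We first fix the setting. Let $X$ be a compact metric space, $Y:=\{-1,1\}$, and let $P$ be a Borel probability measure on $Z:=X\times Y$. A training set $T$ consists of $n$ independent samples $z_i=(x_i,y_i)$ from $P$, and $\mathbb E_T$ is the average over $T$. The risk of $f:X\to\mathbb R$ is $\mathcal R_P(f):=P(\operatorname{sign}f(x)\ne y)$. Its infimum over all measurable $f$ is the Bayes risk $\mathcal R_P$. The following routes to fast rates are known to us.

- The original proof combines Talagrand's inequality, local Rademacher averages, Dudley's entropy integral, two variance bounds and an iteration that shrinks the norm of the solution. Gaussian kernels also require interpolation spaces and 2-summing operators.
- Steinwart, Hush and Scovel removed the iteration, by a double localization in [15] and by clipping in [16]. Clipping became the standard argument [14, Ch. 7–8], and recent work still builds on it [11]. It retains Talagrand's inequality and chaining, and it uses peeling.
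- Grünwald and Mehta [2] replace localization by a Shtarkov integral. They bound this integral using Talagrand's inequality and entropy estimates for empirical processes.
- Bernstein's inequality on one supremum-norm net, as in [8], avoids Talagrand's inequality. For Gaussian kernels it must be supplied with a covering number theorem. For general kernels it needs a stronger hypothesis than [12] and loses a power of $n$.

Our proof bounds the expectation of
$$\sup_{f\in H}\ e^{-\mu\|f\|^2}\prod_{i=1}^n\bigl(1+\mathbb E_Ph_f-h_f(z_i)\bigr),$$
where $h_f$ is a bounded transform of the loss of $f$. The supremum runs over the whole reproducing kernel Hilbert space (RKHS), so nothing has to be localized. After symmetrization each factor is the likelihood of a biased coin. We replace the coins by Gaussians one at a time and evaluate the resulting integral.

Several ideas are borrowed. The replacement step follows the two-point proof of the contraction principle [6, 9]. Its closest relative is Mourtada's comparison theorem for Gaussian Shtarkov integrals [10, Thm. 4.1]. The penalized Gaussian integral occurs in [4], and its logarithm is the information gain of [13]. Replacing localization by a negative quadratic term is the idea of offset complexities [7, 5]. Clipping and the treatment of the comparison function follow [1, 16, 14]. What we have not found elsewhere is the coin-to-Gaussian comparison and its use in Section 3. No novelty is claimed for the exponents of the rates.

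Section 2 states the results. Section 3 proves the deviation inequality and Section 4 applies it to L1-SVMs. Sections 5 and 6 deduce the two rates. The appendix deals only with boundary cases and is not used in these sections.

## 2 Definitions and Results

We write $a\preceq b$ if $a\le Cb$ with $C$ independent of the sample size, the confidence level and the tuning parameters. Exponents at $q=\infty$ are read as limits. Put $\eta(x):=P(1|x)$ and $w:=|2\eta-1|$. Let $X_1$, $X_0$, $X_{-1}$ be the sets on which $\eta>\frac12$, $\eta=\frac12$, $\eta<\frac12$, respectively.

**Definition 2.1** $P$ has *Tsybakov noise exponent* $q\in[0,\infty]$ if $P_X(w\le t)\le Ct^q$ for all sufficiently small $t>0$, where $t^\infty:=0$. It has *weak noise exponent* $q$ if this bound holds for $P_X(0<w\le t)$.

The first notion is the usual one and is used in [17]. The second is used in [12]. They agree if $P_X(X_0)=0$ or $q=0$.

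Let $H$ be the RKHS of a continuous kernel $k$ on $X$, with unit ball $B_H$, and let $K:=\sup_x\sqrt{k(x,x)}$. The hinge loss is $l(y,t):=(1-yt)_+$. We write $\mathcal R_{l,P}(f)$ and $\mathcal R_{l,T}(f)$ for the expectations of $l\circ f:=l(y,f(x))$ under $P$ and $T$, and $\mathcal R_{l,P}$ for the infimum of the former over all measurable $f$. The *L1-SVM with offset* returns $F_{T,\lambda}:=f+b$, where $(f,b)\in H\times\mathbb R$ is any minimizer of
$$\lambda\|f\|^2+\mathcal R_{l,T}(f+b).$$
The *L1-SVM without offset* imposes $b=0$.

**Definition 2.2** $H$ *approximates $P$ with exponent* $\beta$ if
$$\inf_{f\in H}\bigl(\lambda\|f\|^2+\mathcal R_{l,P}(f)\bigr)-\mathcal R_{l,P}\le C\lambda^\beta\qquad\text{for all }\lambda>0.$$
It has *complexity exponent* $p$ if there is a constant $a$ such that, for all $\varepsilon>0$ and every empirical measure on $X$, the set $B_H$ can be covered by at most $\exp(a\varepsilon^{-p})$ balls of radius $\varepsilon$ in the corresponding $L_2$-space.

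**Theorem 2.3** *Let $H$ have complexity exponent $0<p<2$ and approximate $P$ with exponent $0<\beta\le1$, and let $P$ have Tsybakov noise exponent $0\le q\le\infty$. Put $\lambda_n:=n^{-\frac{4(q+1)}{(2q+pq+4)(1+\beta)}}$. There is a constant $C$ such that for all $n,\xi\ge1$ the L1-SVM with or without offset satisfies, with probability at least $1-e^{-\xi}$,*
$$\mathcal R_P(F_{T,\lambda_n})-\mathcal R_P\le C\xi\,n^{-\frac{4\beta(q+1)}{(2q+pq+4)(1+\beta)}}.$$

For $X\subset\mathbb R^d$ let $H_\sigma$ be the RKHS of $k_\sigma(x,x'):=e^{-\sigma^2|x-x'|^2}$. Put $\tau_x:=\operatorname{dist}(x,X\setminus X_y)$ for $x\in X_y$, $y=\pm1$, and $\tau_x:=0$ on $X_0$.

**Definition 2.4** $P$ has *geometric noise exponent* $\alpha\in(0,\infty)$ if $\int w(x)e^{-\tau_x^2/t}P_X(dx)\le Ct^{\alpha d/2}$ for all $t>0$. It has exponent $\infty$ if it has every finite exponent.

**Theorem 2.5** *Let $X$ be the closed unit ball of $\mathbb R^d$. Let $P$ have Tsybakov noise exponent $0\le q\le\infty$ and geometric noise exponent $0<\alpha<\infty$. Choose*
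$$0<\kappa\le\frac{q+1}{\alpha(q+2)+q+1},\qquad\sigma_n:=n^{\kappa/d},\qquad\lambda_n:=n^{-(\alpha+1)\kappa}.$$
*There is a constant $C$ such that for all $n,\xi\ge1$ the L1-SVM over $H_{\sigma_n}$, with or without offset, satisfies, with probability at least $1-e^{-\xi}$,*
$$\mathcal R_P(F_{T,\lambda_n})-\mathcal R_P\le C\xi\,n^{-\alpha\kappa}\log^{d+1}(en).$$
*Without offset a weak noise exponent $q$ suffices, if the power of the logarithm is changed to $\max\{d+1,3\alpha d\}$.*

**Remark 2.6** The parameters and rates of [12, Thm. 2.16] are those of
$$\kappa=\frac1{2\alpha+1}\quad\text{if }\alpha\le\frac{q+2}{2q},\qquad\kappa=\frac{2(q+1)}{2\alpha(q+2)+3q+4}\quad\text{otherwise.}$$
Both values are admissible. The first is admissible for $q=0$, so it needs neither condition of Definition 2.1. In both theorems [12] has the factor $\xi^2n^\varepsilon$, where we have $\xi$ and at most a power of $\log n$.

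**Remark 2.7** The two theorems of [12] contain exactly three further assertions. Section 7.2 refutes each of them:

1. the general rate when $q>0$ is only a weak exponent;
2. the Gaussian rate for $\alpha=\infty$ with *constant* $\sigma$, which is also stated in [17];
3. the second Gaussian rate *with offset* when $q$ is only a weak exponent.

For $\alpha=\infty$ the claimed rate $n^{-\frac{q+1}{q+2}+\varepsilon}$ does hold if $\sigma_n$ grows slowly: apply Theorem 2.5 with a large finite $\alpha$ and the largest $\kappa$.

## 3 Bounding the estimation error by a Gaussian integral

We measure the size of $H$ by the increasing function
$$\Gamma_H(s):=\sup_{m\ge1}\ \sup_{x_1,\dots,x_m\in X}\log\det\Bigl(I+\frac smG\Bigr),\qquad G:=\bigl(k(x_i,x_j)\bigr)_{i,j\le m}.$$
For $g:Z\times\mathbb R\to\mathbb R$ and $z=(x,y)$ we write $g_f(z):=g(z,f(x))$. Since $H$ is separable, the suprema over $H$ below are measurable. This section proves the following inequality.

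**Theorem 3.1** *Let $g:Z\times\mathbb R\to[-2,2]$ be measurable and 1-Lipschitz in its last argument. Suppose that $0<\theta\le\frac1{10}$ and $\delta\ge0$ satisfy*
$$\theta\,\mathbb E_Pg_f^2\le\tfrac12\mathbb E_Pg_f+\delta\qquad\text{for all }f\in H.\tag{1}$$
*Let $\lambda,\xi>0$. With probability at least $1-e^{-\xi}$, every $f\in H$ satisfies*
$$\mathbb E_Pg_f\le2\delta+4\Bigl(\mathbb E_Tg_f+\lambda\|f\|^2+\frac{\Gamma_H(13\theta/\lambda)+\xi}{n\theta}\Bigr)_+.$$

We begin with the comparison of coins and Gaussians. Let $\Phi$ be the standard normal distribution function and $\gamma$ the standard normal density on $\mathbb R^2$.

**Lemma 3.2** *Let $\mathcal F$ be a set and $c:\mathcal F\to[0,1]$. Suppose that $\psi_i:\mathcal F\to\mathbb R$ and $u_i:\mathcal F\to\mathbb R^2$ satisfy $|\psi_i(f)-\psi_i(f')|\le|u_i(f)-u_i(f')|$ for all $f,f'$ and $i\le n$. Then*
$$\sum_{\epsilon\in\{\pm1\}^n}\sup_f\,c(f)\prod_{i=1}^n\Phi\bigl(\epsilon_i\psi_i(f)\bigr)\le\int_{\mathbb R^{2n}}\sup_f\,c(f)\prod_{i=1}^n\gamma\bigl(v_i-u_i(f)\bigr)\,dv.$$

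**Proof:** Let $n=1$ and fix $f,f'$. Write $u(f)-u(f')=De$ with $D\ge0$ and $|e|=1$, and consider the half-plane
$$E:=\{v:\langle v-u(f),e\rangle\ge-\psi(f)\}.$$
The Gaussian centered at $u(f)$ gives $E$ the mass $\Phi(\psi(f))$. The Gaussian centered at $u(f')$ gives $E^c$ the mass $\Phi(D-\psi(f))\ge\Phi(-\psi(f'))$. Therefore
$$c(f)\Phi(\psi(f))+c(f')\Phi(-\psi(f'))\le\int_Ec(f)\gamma(v-u(f))\,dv+\int_{E^c}c(f')\gamma(v-u(f'))\,dv.$$
Bound both integrands by their supremum over $\mathcal F$, and then take the supremum over $f,f'$ on the left. For general $n$ apply this to one coordinate after another, absorbing the other factors into $c$. ∎

**Lemma 3.3** *Let $h:Z\times\mathbb R\to[-\frac14,\frac14]$ be measurable and $L$-Lipschitz in its last argument. For all $\mu>0$,*
$$\mathbb E\sup_{f\in H}e^{-\mu\|f\|^2}\prod_{i=1}^n\bigl(1+\mathbb E_Ph_f-h_f(z_i)\bigr)\le\exp\Bigl(\tfrac12\Gamma_H(8L^2n/\mu)\Bigr).$$

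**Proof:** Let $(z_i')$ be an independent copy of $T$ and put $d_i(f):=h_f(z_i')-h_f(z_i)\in[-\frac12,\frac12]$. The product above is the conditional expectation of $\prod_i(1+d_i(f))$ given $T$. Exchanging $z_i$ and $z_i'$ preserves the joint law and changes the sign of $d_i$. Hence the left side is at most
$$\mathbb E\sum_{\epsilon\in\{\pm1\}^n}\sup_fe^{-\mu\|f\|^2}\prod_{i=1}^n\frac{1+\epsilon_id_i(f)}2.\tag{2}$$
Fix both samples and put $\psi_i:=\Phi^{-1}(\frac{1+d_i}2)$, so that the $i$-th factor is $\Phi(\epsilon_i\psi_i(f))$. As $\Phi^{-1}$ is 2-Lipschitz on $[\frac14,\frac34]$, Lemma 3.2 applies with $u_i(f):=\sqrt8L\,(f(x_i),f(x_i'))$.

The linear map $S:=(u_1,\dots,u_n):H\to\mathbb R^{2n}$ satisfies $SS^*=8L^2G$, where $G$ is the Gram matrix of the $2n$ points. Minimizing a quadratic gives
$$\inf_{f\in H}\bigl(2\mu\|f\|^2+|v-Sf|^2\bigr)=\langle v,M^{-1}v\rangle,\qquad M:=I+\frac{SS^*}{2\mu}=I+\frac{8L^2n}{\mu}\cdot\frac G{2n}.$$
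So the sum in (2) is at most $(2\pi)^{-n}\int e^{-\langle v,M^{-1}v\rangle/2}dv=\sqrt{\det M}$. ∎

**Proof of Theorem 3.1:** Apply Lemma 3.3 with $h:=1-e^{-\theta g}$, $L:=\frac54\theta$ and $\mu:=n\theta\lambda$. This is allowed because $e^{2\theta}\le\frac54$. Write $m_f:=\mathbb E_Ph_f$. By Markov's inequality, with probability at least $1-e^{-\xi}$ all $f$ satisfy
$$\mathbb E_T\log\bigl(e^{-\theta g_f}+m_f\bigr)\le\theta\lambda\|f\|^2+\frac{\Gamma_H(13\theta/\lambda)+\xi}n.\tag{3}$$
From $e^t\le1+t+t^2$ for $|t|\le1$ and (1) we get $m_f\ge\theta(\frac12\mathbb E_Pg_f-\delta)$, that is,
$$\mathbb E_Pg_f\le2\delta+2m_f/\theta.$$
This settles the case $m_f\le0$. If $0<m_f\le\frac14$, the left side of (3) is at least
$$-\theta\,\mathbb E_Tg_f+\log\bigl(1+\tfrac45m_f\bigr)\ge-\theta\,\mathbb E_Tg_f+\tfrac12m_f,$$
so (3) gives the required bound on $m_f$. ∎

## 4 An oracle inequality for L1-SVMs

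Both rates will be read off from the next result.

**Theorem 4.1** *Let $f_0\in H$, $\lambda>0$, $0<\theta\le\frac1{10}$ and $\xi\ge1$. With probability at least $1-e^{-\xi}$, the L1-SVM with or without offset satisfies*
$$\begin{aligned}\mathcal R_P(F_{T,\lambda})-\mathcal R_P\le C_K\Bigl(&\lambda\|f_0\|^2+\mathcal R_{l,P}(f_0)-\mathcal R_{l,P}+\lambda+\theta P_X(w<4\theta)\\&+\frac{\Gamma_H(\theta/\lambda)+\log(1+\theta/\lambda)+\xi}{n\theta}+\frac{\xi\|f_0\|_\infty}n\Bigr),\end{aligned}$$
*where $C_K$ depends only on $K$.*

We use two facts about determinants. First, $\Gamma_H(cs)\le c\,\Gamma_H(s)$ for $c\ge1$, since $1+ct\le(1+t)^c$ for $t\ge0$. Second, positive semidefinite matrices satisfy
$$\det(I+A+B)\le\det(I+A)\det(I+B),\tag{4}$$
since the left side equals $\det(I+A)\det(I+B^{1/2}(I+A)^{-1}B^{1/2})$.

**Proof:** *The variance bound.* Let $\bar t$ be the point of $[-1,1]$ nearest to $t$. Clipping in this way does not increase the hinge loss. Put $f_P:=\operatorname{sign}(2\eta-1)$ and
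$$g(z,t):=l(y,\bar t)-l(y,f_P(x))=y\,(f_P(x)-\bar t).$$
Since $|f_P-\bar f|\ge1$ wherever $\operatorname{sign}f\ne f_P$, we obtain Zhang's inequality [19] in the form
$$0\le\mathcal R_P(f)-\mathcal R_P\le\int w\,|f_P-\bar f|\,dP_X=\mathbb E_Pg_f.\tag{5}$$
In particular $\mathcal R_{l,P}(f_P)=\mathcal R_{l,P}$. Moreover $D:=|g_f|=|f_P-\bar f|\le2$ satisfies pointwise
$$\theta D^2\le\tfrac12wD+4\theta\,\mathbf 1_{\{w<4\theta\}}.\tag{6}$$
Hence (1) holds for all measurable $f$ with $\delta:=4\theta P_X(w<4\theta)$.

*The comparison function.* Write $l\circ f_0-l\circ f_P=g_{f_0}+e_0$, where $0\le e_0\le B:=\|f_0\|_\infty$. By (1) we have $\mathbb E_Pe^{\theta g_{f_0}}\le\exp(\theta(2\mathbb E_Pg_{f_0}+\delta))$. If $B>0$, we also have $\mathbb E_Pe^{e_0/B}\le\exp(2\mathbb E_Pe_0/B)$. By Markov's inequality, each of
$$\mathbb E_Tg_{f_0}\le2\mathbb E_Pg_{f_0}+\delta+\frac\xi{n\theta},\qquad\mathbb E_Te_0\le2\mathbb E_Pe_0+\frac{B\xi}n\tag{7}$$
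fails with probability at most $e^{-\xi}$. When both hold, the minimality of $F_{T,\lambda}=f+b$ gives
$$\lambda\|f\|^2+\mathbb E_Tg_{f+b}\le\lambda\|f_0\|^2+2\bigl(\mathcal R_{l,P}(f_0)-\mathcal R_{l,P}\bigr)+\delta+\frac\xi{n\theta}+\frac{B\xi}n.\tag{8}$$

*The offset.* Truncating $b$ to $|b|\le K\|f\|+1$ does not change the clipped function, so we may assume this bound. In the RKHS $H'$ of $k+1$ we then have
$$\|f+b\|_{H'}^2\le\|f\|^2+b^2\le(1+2K^2)\|f\|^2+2.$$
By (4), $\Gamma_{H'}(s)\le\Gamma_H(s)+\log(1+s)$. Now apply Theorem 3.1 to $H'$ with $\lambda/(1+2K^2)$ in place of $\lambda$, and insert (8) and (5). Replacing $\xi$ by $\xi+\log3\le3\xi$ accounts for the three exceptional events. ∎

## 5 From covering numbers to determinants: proof of Theorem 2.3

A comparison of volumes converts the complexity exponent into a bound on $\Gamma_H$.

**Lemma 5.1** *If $H$ has complexity exponent $0<p<2$, then $\Gamma_H(s)\preceq s^{p/2}$ for all $s>0$.*

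**Proof:** Let $\mu_1\ge\mu_2\ge\dots$ be the positive eigenvalues of $G/m$. The image of $B_H$ in the empirical $L_2$-space is an ellipsoid with semiaxes $\sqrt{\mu_j}$, so it contains a $j$-dimensional ball of radius $\sqrt{\mu_j}$. Covering this ball at radius $\sqrt{\mu_j}/e$ takes at least $e^j$ balls. Thus $j\le a(e/\sqrt{\mu_j})^p$, that is, $\mu_j\le Cj^{-2/p}$. Consequently
$$\sum_j\log(1+s\mu_j)\le\int_0^\infty\log(1+Cst^{-2/p})\,dt=(Cs)^{p/2}\int_0^\infty\log(1+t^{-2/p})\,dt.$$
The last integral is finite because $p<2$. ∎

From now on let $\nu:=1/(q+1)$, and fix $0<\theta_0\le\frac1{10}$ so small that the noise condition holds for $t\le4\theta_0$. For $0<r\le1$,
$$\theta:=\theta_0r^\nu\qquad\text{satisfies}\qquad\theta P_X(w<4\theta)\preceq r.\tag{9}$$

**Proof of Theorem 2.3:** Put $\lambda:=\lambda_n$. The asserted rate is $r:=\lambda^\beta\ge\lambda$. We apply Theorem 4.1 with $\theta$ from (9) and an $f_0$ satisfying $\lambda\|f_0\|^2+\mathcal R_{l,P}(f_0)-\mathcal R_{l,P}\preceq r$. Only the two fractions remain to be bounded.

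The definition of $\lambda_n$ reads $1/n=\lambda^{(1+\beta)\rho/2}$ with $\rho:=1+\frac p2+\nu(1-\frac p2)\ge1$. Since $\|f_0\|_\infty\preceq\lambda^{(\beta-1)/2}$, we get $\|f_0\|_\infty/n\preceq r$. Since $\theta/\lambda\ge\theta_0$, Lemma 5.1 bounds the other fraction by a multiple of
$$\frac{\xi(\theta/\lambda)^{p/2}}{n\theta}\preceq\xi\lambda^{\frac{(1+\beta)\rho}2-\frac p2-\beta\nu(1-\frac p2)}=\xi\lambda^{\beta+\frac12(1-\beta)(1+\nu)(1-\frac p2)}\le\xi r.\qquad∎$$

## 6 Gaussian kernels of varying width: proof of Theorem 2.5

In this section $X$ is the unit ball of $\mathbb R^d$ and $\sigma\ge1$. We need a bound on $\Gamma_{H_\sigma}$ and a comparison function. For the first we expand at scale $1/\sigma$, as is done for covering numbers in [18]. For a determinant it is enough to expand the kernel.

**Lemma 6.1** *For all $s>0$ we have $\Gamma_{H_\sigma}(s)\preceq\sigma^d\log^{d+1}(e+s)$.*

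**Proof:** Partition $X$ into $O(\sigma^d)$ cells, each contained in a ball of radius $1/(2\sigma)$. By Fischer's inequality [3], the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. So it suffices to bound the block of one cell. If $c$ is the center of its ball, then $u:=\sigma(x-c)$ satisfies $|u|\le\frac12$, and
$$k_\sigma(x,x')=\sum_{j\ge0}e^{-|u|^2-|u'|^2}\frac{(2\langle u,u'\rangle)^j}{j!}.$$
Each term is a positive semidefinite kernel. The terms $j<J$ sum to a kernel of rank at most $J^d$ with diagonal at most 1. The others sum to a kernel with diagonal at most $2^{1-J}$. By (4) and $\log\det(I+B)\le\operatorname{tr}B$, the block contributes at most $J^d\log(1+s)+2^{1-J}s$. Take $J:=\lceil\log_2(2+s)\rceil$. ∎

The comparison function is a smoothed Bayes rule, as in [12]. Extending the classes by unions of balls follows [14, Ch. 8].

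**Lemma 6.2** *If $P$ has geometric noise exponent $\alpha<\infty$, there is an $f_0\in H_\sigma$ with*
$$\|f_0\|_\infty\le1,\qquad\|f_0\|^2\preceq\sigma^d,\qquad\mathcal R_{l,P}(f_0)-\mathcal R_{l,P}\preceq\sigma^{-\alpha d}.$$

**Proof:** For $y=\pm1$ let $U_y$ be the union of the open balls with center $x\in X_y$ and radius $\frac12\min\{\tau_x,2\}$. These two sets are disjoint and lie in $2X$. Define a signed measure and a function on $\mathbb R^d$ by
$$a_0(dx):=(\sigma^2/\pi)^{d/2}(\mathbf 1_{U_1}-\mathbf 1_{U_{-1}})\,dx,\qquad f_0:=\int k_\sigma(\cdot,x)\,a_0(dx).$$
Then $f_0(x)$ is the mean of $\mathbf 1_{U_1}-\mathbf 1_{U_{-1}}$ at $x+N/(\sqrt2\sigma)$, with $N$ standard normal in $\mathbb R^d$. Thus $|f_0|\le1$. Restriction to $X$ does not increase the RKHS norm, so
$$\|f_0\|^2\le\iint k_\sigma\,da_0\,da_0=\int f_0\,da_0\preceq\sigma^d.$$
For $x\in X\setminus X_0$, the identity $\mathbb Ee^{|N|^2/4}=2^{d/2}$ gives
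$$|f_0(x)-f_P(x)|\le2\Pr\Bigl(|N|\ge\frac{\sigma\min\{\tau_x,2\}}{\sqrt2}\Bigr)\le2^{1+d/2}\bigl(e^{-\sigma^2\tau_x^2/8}+e^{-\sigma^2/2}\bigr).$$
As $|f_0|\le1$, its excess hinge risk is $\int w|f_0-f_P|\,dP_X$. Definition 2.4 with $t=8/\sigma^2$ finishes the proof. ∎

**Proof of Theorem 2.5:** Put $r:=n^{-\alpha\kappa}=\lambda_n\sigma_n^d=\sigma_n^{-\alpha d}$. Take $f_0$ from Lemma 6.2 and $\theta$ from (9). The condition on $\kappa$ reads $\kappa(1+\alpha+\alpha\nu)\le1$. It implies
$$\frac1n\le\lambda_n\le r\qquad\text{and}\qquad\frac{\sigma_n^d}{n\theta}\preceq r.\tag{10}$$
By Lemma 6.1, every term in Theorem 4.1 is therefore $\preceq\xi r\log^{d+1}(en)$. The supplement on weak exponents matters only if $P_X(X_0)>0$, and is proved in Section 7.1. ∎

## References

[1] D.-R. Chen, Q. Wu, Y. Ying, and D.-X. Zhou. Support vector machine soft margin classifiers: error analysis. *J. Mach. Learn. Res.*, 5, 2004.

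[2] P. D. Grünwald and N. A. Mehta. A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. arXiv:1710.07732.

[3] R. A. Horn and C. R. Johnson. *Matrix Analysis*, Section 7.8. Cambridge University Press, 1985.

[4] S. M. Kakade, M. W. Seeger, and D. P. Foster. Worst-case bounds for Gaussian process models. *NIPS* 18, 2005.

[5] V. Kanade, P. Rebeschini, and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

[6] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[7] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134.

[8] S.-B. Lin, J. Zeng, and X. Chang. Learning rates for classification with Gaussian kernels. arXiv:1702.08701.

[9] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

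[10] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

[11] M. Schölpple, F. Liu, and I. Steinwart. Self-regularized learning methods. arXiv:2603.17160.

[12] C. Scovel and I. Steinwart. Fast rates for support vector machines. Preprint, Los Alamos National Laboratory, December 2003.

[13] N. Srinivas, A. Krause, S. M. Kakade, and M. W. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inform. Theory*, 58, 2012.

[14] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[15] I. Steinwart, D. Hush, and C. Scovel. A new concentration result for regularized risk minimizers. *IMS Lecture Notes Monogr. Ser.*, 51:260–275, 2006.

[16] I. Steinwart, D. Hush, and C. Scovel. An oracle inequality for clipped regularized risk minimizers. *NIPS* 19, 2006.

[17] I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Ann. Statist.*, 35:575–607, 2007.

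[18] A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.*, 37, 2009.

[19] T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.*, 32, 2004.

## 7 Appendix

The proofs in [12] have gaps in two boundary cases. If $P_X(X_0)>0$, the hinge risk minimizer in Lemma 6.5 there depends on the given function, yet Proposition 6.6 uses one minimizer for two functions. If $\alpha=\infty$, the dependence of the constant in Definition 2.4 on $\alpha$ is not taken into account. We now decide what is true in these cases.

### 7.1 Weak noise exponents: Gaussian kernels without offset

We keep the notation of the proof of Theorem 2.5 and drop the index $n$. We may assume that $n$ is large. Put $\ell:=\log n$, $f:=F_{T,\lambda}$ and $\Delta:=l\circ f-l\circ f_0$. Since $|f_0|\le1$, we have $\Delta\ge g_f-g_{f_0}\ge-2$.

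Minimality gives $\mathbb E_T\Delta\preceq r$. We show that this survives a weight that removes $X_0$. Let $e_1,\dots,e_d$ be the standard basis and $V:=\{\pm(\sigma/\ell)e_j:j\le d\}$. For $c\in\mathbb R^d$ define
$$\chi_c(x):=\Bigl(\sum_{v\in V}e^{2\langle v,x-c\rangle}\Bigr)^{-1}\le\exp\Bigl(-\frac{2\sigma|x-c|}{\ell\sqrt d}\Bigr).\tag{11}$$

**Lemma 7.1** *Uniformly in $T$ and $c$ we have $\mathbb E_T(\chi_c\Delta)\preceq\lambda\ell^d$.*

**Proof:** The optimality condition says that $f=\int k_\sigma(\cdot,x)\,a(dx)$ with $a=\sum_ia_i\delta_{x_i}$, where $-2\lambda na_i$ is a subgradient of $l(y_i,\cdot)$ at $f(x_i)$. Thus $\sum_i|a_i|\le1/(2\lambda)\le n/2$. By convexity of the loss,
$$\mathbb E_T(\chi_c\Delta)\le2\lambda\iint\chi_c(x)k_\sigma(x,x')\,a(dx)\,(a_0-a)(dx').\tag{12}$$
Put $\varphi_v(x):=e^{\langle v,x-c\rangle}\chi_c(x)\le\chi_c(x)^{1/2}\le1$. Then
$$\chi_c(x)=\sum_{v\in V}\varphi_v(x)\varphi_v(x')e^{\langle v,x'-x\rangle}.$$
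Let $\omega\sim N(0,2\sigma^2I)$ and $\vartheta_v:=\langle\omega,v\rangle/(2\sigma^2)$. Completing the square gives
$$e^{\langle v,u\rangle-\sigma^2|u|^2}=e^{1/(4\ell^2)}\,\mathbb E\,e^{i\langle\omega,u\rangle-i\vartheta_v}.$$
Put $A_v:=\int\varphi_v(x)e^{i\langle\omega,x\rangle}a(dx)$, and define $B_v$ in the same way from $a_0$. The double integral in (12) equals
$$e^{1/(4\ell^2)}\sum_{v\in V}\mathbb E\operatorname{Re}\bigl[e^{-i\vartheta_v}\overline{A_v}(B_v-A_v)\bigr].$$
Since $\cos1\ge\frac12$ and $|A_v|\le n/2$, the real part is at most
$$|A_v||B_v|-|A_v|^2\cos\vartheta_v\le\tfrac12|B_v|^2+n^2\mathbf 1_{\{|\vartheta_v|>1\}}.$$
The variance of $\vartheta_v$ is $1/(2\ell^2)$, so $n^2\Pr(|\vartheta_v|>1)\le2n^2e^{-\ell^2}\preceq1$. Finally, $\int k_\sigma(x,\cdot)\,d|a_0|\le1$ and (11) give $\mathbb E|B_v|^2\le\int\varphi_v\,d|a_0|\preceq\ell^d$. ∎

**Proof of the last assertion of Theorem 2.5:** Let $\Omega:=\{c\in2X:\operatorname{dist}(c,X_0)\ge\ell^3/\sigma\}$ and
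$$W(x):=\int_\Omega\chi_c(x)\,dc\Big/\int_{\mathbb R^d}\chi_c(x)\,dc\ \in[0,1].$$
The denominator is a constant multiple of $(\ell/\sigma)^d$, so Lemma 7.1 gives $\mathbb E_T(W\Delta)\preceq\lambda\sigma^d=r$. On $X_0$ we have $W\preceq e^{-\ell^2/\sqrt d}\preceq r$ by (11). Using $\Delta\ge g_f-g_{f_0}\ge-2$, we find that $g':=W\mathbf 1_{X\setminus X_0}\,g$ satisfies
$$\mathbb E_Tg'_f\le\mathbb E_Tg'_{f_0}+Cr.$$
By (6), $g'$ satisfies (1) with $\delta=4\theta P_X(0<w<4\theta)\preceq r$. So the first bound in (7) applies to $g'$ and gives $\mathbb E_Tg'_{f_0}\preceq\xi r$.

Now use Theorem 3.1 for $g'$, with $\lambda r$ in place of $\lambda$. We have $\lambda\|f\|^2\le1$ and $\lambda r\ge n^{-2}$. Hence Lemma 6.1 and (10) give $\mathbb E_Pg'_f\preceq\xi r\ell^{d+1}$ with probability at least $1-2e^{-\xi}$.

If $\tau_x\ge2\ell^3/\sigma$, then $\Omega$ contains the ball of radius $\ell/\sigma$ about $x$, so $W(x)$ is bounded below by a positive constant. As in (5), these points contribute $\preceq\mathbb E_Pg'_f$ to the excess risk. By Definition 2.4 with $t=(2\ell^3/\sigma)^2$, the other points contribute $\preceq\ell^{3\alpha d}r$. Replacing $\xi$ by $\xi+\log2$ completes the proof. ∎

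### 7.2 Three counterexamples

The examples follow the order of Remark 2.7. Each contradicts the bound of [12] at $\xi=\log n$ for infinitely many $n$.

**Example 7.2 (general kernel, weak exponent).** Let $X:=\{0\}\cup\{\pm2^{-j}:j\ge1\}$, with the continuous kernel $k(x,x'):=1+|x|\mathbf 1_{\{|x|=|x'|\}}$. Its RKHS consists of the even functions with
$$\|f\|^2=f(0)^2+\sum_j2^j\bigl(f(2^{-j})-f(0)\bigr)^2<\infty.$$
The unit ball is uniformly within $2^{-j/2}$ of a bounded set of dimension $j+1$, so $H$ has every complexity exponent.

Put $\eta:=1$ for $x\ge0$ and $\eta:=\frac12$ for $x<0$. Give $-2^{-j}$ the mass $c2^{-j}$ and $2^{-j}$ the mass $c2^{-5j}$, where $c$ normalizes. The weak exponent is $\infty$, and $\beta=1$ because the constant 1 minimizes the hinge risk. For $p=\frac12$ we have $\lambda_n=n^{-4/5}$, and the claimed rate is $n^{-4/5+\varepsilon}$.

Take $n=2^{9j}$. The sum of the labels observed at $\pm2^{-j}$ has mean $c2^{4j}$ and variance asymptotic to $c2^{8j}$. By the central limit theorem it is at most $-2^{4j}$ with probability bounded away from zero. Consider this event. The solution $f$ without offset satisfies $|f|\le1$, because it is unique and clipping increases neither norm nor loss.

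If $f(2^{-j})\ge0$, resetting the value at $\pm2^{-j}$ to $-1$ lowers the empirical risk by at least $2^{-5j}$. It raises the penalty by at most $4\lambda_n2^j=4\cdot2^{-31j/5}$. For large $j$ this contradicts minimality. So $2^{-j}$ is misclassified, and the excess risk is at least $cn^{-5/9}$.

**Example 7.3 (constant width).** Let $X:=[-1,1]$. Give the point 1 the mass $\frac34$, and $1/j$ the mass $ce^{-\sqrt j}$ for $j\ge2$. Give $1/j$ the deterministic label $(-1)^{j+1}$. Label every other $x>0$ like a nearest atom, and every $x\le0$ by 1. Then $q=\infty$. Also $\alpha=\infty$, since $\tau_{1/j}\ge1/(2j(j+1))$. Fix any $\sigma$. The prescribed parameter is $\lambda_n=1/n$, and the claimed rate is $n^{-1+\varepsilon}$.

The solution $f$ without offset has $\|f\|\le\sqrt n$. Since $\mathcal R_{l,P}(k_\sigma(\cdot,1))\le\frac12$, with probability tending to one we have $\mathcal R_{l,T}(f)\le\frac34$, and hence $\|f\|_\infty\ge\frac14$. Differentiating the reproducing formula gives
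$$\|f^{(m)}\|_\infty^2\le\|f\|^2(2\sigma^2)^m(2m-1)!!\le n(2\sigma)^{2m}m!.$$
If $f$ had $m$ distinct zeros, the interpolation remainder formula would give
$$\|f\|_\infty\le\frac{2^m\|f^{(m)}\|_\infty}{m!}\le\frac{\sqrt n\,(4\sigma)^m}{\sqrt{m!}}.$$
For $m=\lceil\log n\rceil$ this tends to zero. So $f$ has fewer than $m$ zeros and misclassifies one of the first $2m$ atoms. Its excess risk is at least a multiple of $e^{-\sqrt{2m}}=n^{-o(1)}$.

**Example 7.4 (Gaussian kernel with offset, weak exponent).** Let $\eta:=\frac12$ on $[-1,0]$ and $\eta:=1$ on $(0,1]$. The marginal will be supported in $\{|x|\ge\frac12\}$, so $P$ has weak exponent $\infty$ and every geometric exponent. For $\alpha=\frac{17}2$ the parameters are $\lambda=n^{-19/20}$ and $\sigma=n^{1/10}$, and the claimed rate is $n^{-17/20+\varepsilon}$.

Put $n_0:=1$. At stage $j\ge1$ let $m_j:=8^{-j}/n_{j-1}$. Choose new points $z\in(-1,-\frac12)$ and $u\in(\frac12,1)$, and then a large $n=n_j$. Give each point of the triple $z-n^{-1/5},\,z,\,z+n^{-1/5}$ the mass $m_j$, and give $u$ the mass $n^{-4/5}\le m_j$. The mass left after all stages goes to the point 1. Constants below may depend on the choices made before $n_j$.

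Later stages have total mass at most $1/(14n)$. By the central limit theorem, the following events therefore hold together with probability at least some $c_j>0$, which exceeds $1/n$ for large $n$:

- no atom of a later stage is sampled, and $u$ is sampled at most $2n^{1/5}$ times;
- each point of the triple receives each label at least $m_jn/3$ times;
- the label sums on the triple have signs $(-,+,-)$ and modulus at least $\sqrt n$.

We show that the solution $F$ then has $F(u)<0$, so that its excess risk is at least $n^{-4/5}$.

By optimality, $F=\sum_ta_tk_\sigma(t,\cdot)+b$ and $\sum_ta_t=0$. Here $t$ runs over the point 1 and the atoms of stages up to $j$, and $-2\lambda na_t$ is a subgradient at $F(t)$ of the total loss of the samples at $t$. In particular, $a_t>0$ forces $F(t)\le1$. Kernel values between distinct atoms are $O(e^{-c\sigma^2})$, except within the triple. Hence $F(t)=a_t+b+o(1)$ off the triple. On the triple, in vector notation,
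$$\mathbf F=G\mathbf a+b\mathbf 1+O(1/n),$$
where $G$ is its Gram matrix. Also $\mathbf F=O(1)$, since $\mathcal R_{l,T}(F)\le1$.

Put $\rho:=\exp(-n^{-1/5})$ and $s:=(1-\rho)^{-1}(1+\rho)^{-2}$. Direct calculation gives $G^{-1}\mathbf 1=(s,1-2\rho s,s)$ and $\|G^{-1}\|=O(n^{2/5})$. Consequently
$$\langle\mathbf 1,\mathbf a\rangle=\langle G^{-1}\mathbf 1,\mathbf F\rangle-\bigl(\tfrac32+o(1)\bigr)b+o(1).\tag{13}$$

Suppose that $F(u)\ge0$. Since $a_u\le n^{3/20}$, we get $b\ge-O(n^{3/20})$. It follows that $a_t\le O(n^{3/20})$ off the triple, and hence $\langle\mathbf 1,\mathbf a\rangle\ge-O(n^{3/20})$. Now (13) gives $|b|=O(n^{1/5})$, and therefore
$$\mathbf a=G^{-1}\mathbf F-b\,G^{-1}\mathbf 1+o(1)=O(n^{2/5}).$$
So the subgradients on the triple are $O(n^{9/20})$. At any value other than the majority label they would have modulus at least $\sqrt n$. Thus $\mathbf F=(-1,1,-1)$, and
$$\langle G^{-1}\mathbf 1,\mathbf F\rangle=1-2s(1+\rho)=-(1+o(1))\,n^{1/5}.$$
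By (13) this contradicts the lower bounds on $b$ and $\langle\mathbf 1,\mathbf a\rangle$.
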